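# Observer Design for Linear Aperiodic Sampled-Data Systems: Exact and Schedule-Adaptive Guaranteed Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed cost observer design for linear plants with aperiodically sampled outputs is considered. The cost is quadratic in the estimation error, with an integral term and a term charged at the samples. It is measured against the energy of the initial error and of the disturbances. A finite-dimensional hybrid observer with time-varying gains is proposed that uses no prior information on the sampling times. On every schedule, its guaranteed cost is below a preset floor or within a factor $2+\eta$ of the best achievable by any causal estimator that knows the schedule in advance. Both the floor and $\eta$ can be arbitrarily small. The factor is $1+\eta$ when the sample term is absent, whereas no factor below $9/8$ is possible in general. For a positive definite integral weight, and range or average dwell-time constraints with a minimum gap, the error is exponentially stable whenever any convergent estimator exists. In the same setting, an infinite family of LMIs describes exactly the noise-free cost bounds that can be approached. In a benchmark, the published trace bound 353.8 is replaced by the infimum 1.253, and by 1.62 with a constant gain.

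**Index Terms.** Hybrid systems, sampled-data systems, observer design, guaranteed cost, LMIs.

## I. Introduction

### A. Motivation

The accuracy of an observer fed through a network depends on when the measurements arrive. Guaranteed cost designs usually fix bounds on the sampling intervals and certify one performance level for all schedules within those bounds. The resulting conditions are typically only sufficient. Even an exact condition would describe the worst admissible schedule, and would give no better guarantee when the network behaves well. In this paper, we determine the best guaranteed cost and construct one observer that adapts to it, schedule by schedule.

### B. Problem Formulation

Consider the plant
$$
\dot z=Az+w,\qquad z(0)=\xi,\qquad y_k=Cz(t_k)+v_k, \tag{1}
$$
where $z\in\mathbb R^{n_z}$, $y_k\in\mathbb R^{n_y}$, and $w$ is locally square integrable. The case $w=0$, $v=0$ is called *nominal*. A *schedule* $\sigma$ is an unbounded sequence $0\le t_1<t_2<\cdots$. The usual constraint
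$$
t_1\le T_2,\qquad 0<T_1\le t_{k+1}-t_k\le T_2 \tag{2}
$$
is imposed only where stated.

An *estimator* is any rule, possibly nonlinear, producing a measurable signal $\hat z$ such that $\hat z(t)$ depends only on $\sigma$ and on the $y_k$ with $t_k<t$. It may know the whole schedule. It is *nonanticipative* if $\hat z(t)$ uses only the sampling times $t_k<t$. The initial guess is zero; any other guess $\hat z_0$ is handled by subtracting $e^{At}\hat z_0$.

Let $\varepsilon=z-\hat z$. Given $Q_F,Q_J\succeq0$, $P\succ0$, and $\kappa>0$, define the cost and the energy
$$
\begin{aligned}
\mathcal J&=\int_0^\infty|\varepsilon|_{Q_F}^2\,dt+\sum_{k\ge1}|\varepsilon(t_k)|_{Q_J}^2,\\
\mathcal E&=|\xi|_P^2+\frac1\kappa\Big(\int_0^\infty|w|^2dt+\sum_{k\ge1}|v_k|^2\Big).
\end{aligned} \tag{3}
$$
We seek a nonanticipative observer ensuring $\mathcal J\le g\mathcal E$, with a level $g$ close to the smallest one that the actual schedule allows. In the nominal case, this is the guaranteed cost bound $\mathcal J\le g|\xi|_P^2$.

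### C. Related work

Observers for sporadic measurements either reset the estimate at the samples [2], [3], or correct it between samples [4], [5]. Ferrante and Seuret [1] combine the two mechanisms:
$$
\begin{aligned}
\dot{\hat z}&=A\hat z+L\theta,& \dot\theta&=H\theta,\\
\hat z^+&=\hat z+F(y_k-C\hat z),& \theta^+&=(I-CF)(y_k-C\hat z).
\end{aligned} \tag{4}
$$
Their main design result, [1, Theorem 3], concerns the nominal case under (2), with $Q_F,Q_J\succ0$. It gives sufficient matrix inequalities for exponential stability and for a cost bound, which reads $\mathcal J\le|\xi|_{P_1}^2$ when $t_1=0$. Average dwell-time constraints and less conservative certificates are proposed there as future work. For Round-Robin measurements, [6] gives convergence conditions that are necessary and sufficient without jitter, and sufficient with jitter.

A second line of work is $H_\infty$ filtering. For a given schedule and level, feasibility is decided by a Riccati equation with jumps [7], which can be derived from a cost-to-come function [8]. The optimal level is an instance of Arveson's distance formula [9]. The level must, however, be chosen beforehand, although its optimal value depends on future sampling times. The Kalman filter needs no such choice, but can be far from optimal for (3); see Section IV. Mirkin [10] obtains optimal controllers for unknown sampling patterns when the sampler is itself designed and processes the output continuously. Regret-optimal filters [11] compete with estimators that see future measurements, for a model known in advance. We are not aware of an earlier observer with the schedule-wise guarantee proved here.

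### D. Outline of the Proposed Solution

The observer runs a Kalman filter and $m$ filters of $H_\infty$ type at geometrically spaced levels. The filter with the smallest level supplies the estimate, and every filter accounts for the cost of that estimate. When the leading filter approaches infeasibility, it is discarded. A new filter is then appended, initialized as a convex combination of the last filter and the Kalman filter. Two facts drive the analysis: a change of leader preserves the bound on the accumulated cost, and each discarded filter yields a lower bound valid for all estimators.

The individual filters are those of [7], [8]. Maintaining a moving geometric grid of guesses is an idea from streaming algorithms [12]. A conjugacy relation between two simultaneous bounds, like the one between $\alpha$ and $\beta$ below, appears in [13].

### E. Contribution and organization

Section II presents the observer. For $Q_F\succ0$ and the regular families of schedules defined below, it is exponentially stable whenever any estimator converges (Theorem 1).

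Section III contains the main result, Theorem 2 with Corollary 1. Above an arbitrarily small floor, the observer attains the optimal level of every schedule within a factor $2+\eta$, and within $1+\eta$ if $Q_J=0$. The number of filters depends only on $\eta$. Proposition 2 excludes general factors below $9/8$.

For $Q_F\succ0$ and regular families, Theorem 3 replaces the sufficient conditions of [1, Theorem 3] by conditions that are necessary for all estimators, and sufficient up to an arbitrarily small loss. Proposition 3 improves the cost conditions of [1] within the architecture (4). Section IV gives examples.

### F. Notation

We write $|x|_Q^2=x^{\mathsf T}Qx$ and $\operatorname{He}(M)=M+M^{\mathsf T}$. The pseudoinverse of $M$ is $M^\dagger$. Observer variables are left continuous, and the superscript $+$ denotes the value after a jump. Inequalities between functions are pointwise. In proofs, $c$ is a positive constant whose value may change from line to line.

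### G. Preliminaries on Sampling Schedules

A nonempty family $\mathcal S$ of schedules is *regular* if:

- there are $0<T_1\le\bar T$ such that all its schedules satisfy $t_1\le\bar T$ and $T_1\le t_{k+1}-t_k\le\bar T$;
- it is closed under termwise limits;
- with each schedule, it contains the restarted schedules $(t_{l+k-1}-t_l)_{k\ge1}$ for all $l\ge1$.

A regular family is compact for termwise convergence. The family (2) is regular. So is the average dwell-time family
$$
t_{k+1}-t_k\ge T_1\ \ (k\ge1),\qquad t_k-t_l\le(k-l)T_2+\Delta\ \ (k>l\ge0), \tag{5}
$$
where $t_0=0$ and $\Delta\ge0$. Both remain regular if $t_1=0$ is imposed.

For a schedule and a solution to $\dot z=Az+w$, $z(0)=\xi$, let
$$
\begin{aligned}
S_k&=\int_0^{t_k}|z|_{Q_F}^2dt+\sum_{l=1}^{k}|z(t_l)|_{Q_J}^2,\\
D_k&=\int_0^{t_k}|w|^2dt+\sum_{l=1}^{k-1}|Cz(t_l)|^2.
\end{aligned} \tag{6}
$$
Thus $D_k$ is the disturbance energy needed to generate $z$ while all measurements before $t_k$ vanish. Define
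$$
\gamma_\kappa(\sigma)=\sup\{S_k:\ k\ge1,\ |\xi|_P^2+D_k/\kappa\le1\}, \tag{7}
$$
where the supremum is over $k$, $\xi$, and $w$. Define $\rho_\kappa(\sigma)$ in the same way, with $|z(t_k)|_{Q_J}^2$ in place of $S_k$. For $\kappa=0$, the constraint is read as $|\xi|_P\le1$, $D_k=0$. Clearly $\rho_\kappa\le\gamma_\kappa$, and $\gamma_\kappa$ is nondecreasing in $\kappa\ge0$. These quantities may be infinite, in which case upper bounds involving them are void.

## II. Hybrid Modeling and Stability Analysis

### A. Hybrid Modeling

Fix $\kappa>0$, a floor $g_0>0$, and $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. Select $a\in(0,1)$, an integer $m\ge1$, and $\delta$ such that
$$
a(1-a^m)\ge\frac1\alpha+\frac1\beta,\qquad \delta=\frac1{a\beta}. \tag{8}
$$
Then $a(1-a^m-\delta)\ge1/\alpha$, and in particular $\delta\in(0,1)$.

The observer state consists of a scalar $\mu>0$ and pairs $(X_i,p_i)$, $i=0,\dots,m$, with $X_i$ symmetric and $p_i\in\mathbb R^{n_z}$. Initially, $\mu=1/g_0$, $X_i=P$, and $p_i=0$. Set
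$$
\mu_0=0,\qquad \mu_i=a^{i-1}\mu\quad(i\ge1),\qquad \hat z=X_1^{-1}p_1.
$$
During flows, $\mu$ is constant and
$$
\begin{aligned}
\dot X_i&=-\operatorname{He}(X_iA)-\kappa X_i^2-\mu_iQ_F,\\
\dot p_i&=-(A+\kappa X_i)^{\mathsf T}p_i-\mu_iQ_F\hat z.
\end{aligned} \tag{9}
$$
These equations imply $\dot{\hat z}=A\hat z$. There are two kinds of jumps. An *update* leaves $\mu$ unchanged and sets
$$
\begin{aligned}
X_i^+&=X_i-\mu_iQ_J+C^{\mathsf T}C/\kappa,\\
p_i^+&=p_i-\mu_iQ_J\hat z(t_k)+C^{\mathsf T}y_k/\kappa.
\end{aligned} \tag{10}
$$
A *shift* leaves the Kalman filter $(X_0,p_0)$ unchanged and sets
$$
\begin{aligned}
\mu^+&=a\mu,\\
(X_i,p_i)^+&=(X_{i+1},p_{i+1}),\qquad 1\le i<m,\\
(X_m,p_m)^+&=a(X_m,p_m)+(1-a)(X_0,p_0).
\end{aligned} \tag{11}
$$

Between samples, a shift occurs whenever $X_1-\delta X_0$ becomes singular. At a sample, the observer uses the tests
$$
\text{(a)}\ \ X_1-\mu Q_J\succ\delta X_0,\qquad\quad \text{(b)}\ \ \mu Q_J\preceq\delta X_0. \tag{12}
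$$
If (12a) holds on arrival, it updates immediately. Otherwise, it shifts until both tests hold and then updates. In (10), $\hat z(t_k)$ is the estimate held *before* these shifts.

The variables $\mu$ and $X_i$, and hence the shift times, do not depend on the measured values. The observer is therefore nonanticipative and linear in the measurements.

For the analysis, associate with each filter the function
$$
U_i(x)=x^{\mathsf T}X_ix-2p_i^{\mathsf T}x+\nu_i.
$$
The scalar $\nu_i$ starts at zero, flows according to $\dot\nu_i=-\kappa|p_i|^2-\mu_i|\hat z|_{Q_F}^2$, and is shifted like $p_i$. Completing the square gives, along any solution to $\dot z=Az+w$,
$$
\frac{d}{dt}U_i(z)=\frac{|w|^2}\kappa-\mu_i|z-\hat z|_{Q_F}^2-\frac{|w-\kappa(X_iz-p_i)|^2}\kappa. \tag{13}
$$
At an update, $\nu_i^+$ is defined so that
$$
U_i^+(x)=U_i(x)-\mu_i|x-\hat z(t_k)|_{Q_J}^2+|y_k-Cx|^2/\kappa. \tag{14}
$$
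With $U_{m+1}=aU_m+(1-a)U_0$, a shift reads $U_i^+=U_{i+1}$ for $1\le i\le m$. If all measurements vanish, then $\hat z=0$ and $U_i(x)=|x|_{X_i}^2$.

Let $J$ and $E$ be the parts of $\mathcal J$ and $\mathcal E$ accumulated so far. The terms of a sample are added when its update is executed.

**Lemma 1.** *During flows, and before and after each jump, the following items hold:*

1. *$U_i\le U_0$ and $U_{i+1}\ge aU_i+(1-a)U_0$ for $1\le i\le m$;*
2. *$U_i(z)\le E-\mu_iJ$ for $0\le i\le m$, where $z$ is the plant state;*
3. *$X_1\succeq\delta X_0\succ0$ and $U_1\ge0$.*

*Proof.* All items hold initially. We show that flows and jumps preserve them.

*Item 1.* Consider a flow interval ending at time $t$, a point $x$, and $1\le i<m$. Solve $\dot z=Az+w$ backward from $z(t)=x$, with $w=\kappa(X_{i+1}z-p_{i+1})$. By (13) and $\mu_{i+1}=a\mu_i$, the function $U_{i+1}-aU_i-(1-a)U_0$ is nondecreasing along this solution. Hence it is nonnegative at $x$. For $i=m$, it vanishes by definition. The choice $w=\kappa(X_0z-p_0)$ gives the same conclusion for $U_0-U_i$.

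By (14), an update leaves the first difference unchanged and does not decrease the second. A shift preserves both inequalities by the definition of $U_{m+1}$. Item 1 implies
$$
U_1\le\dots\le U_{m+1}\le U_0,\qquad U_{m+1}\ge a^mU_1+(1-a^m)U_0. \tag{15}
$$
Taking quadratic parts gives the same inequalities for the matrices $X_i$.

*Item 2.* For flows and updates, use (13) and (14). For a shift, note that
$$
U_{m+1}(z)\le a(E-\mu_mJ)+(1-a)E=E-\mu_{m+1}J.
$$

*Item 3.* During flows, $\Sigma=X_0^{-1}$ satisfies
$$
\dot\Sigma=A\Sigma+\Sigma A^{\mathsf T}+\kappa I. \tag{16}
$$
Thus $X_0$ remains finite and positive definite. Initially $X_1\succ\delta X_0$. This strict inequality also holds after a shift, since $X_2\succeq(a\delta+1-a)X_0$, and after an update, by (12a). Flows stop when it ceases to be strict. In view of (15), there is no finite escape during flows.

The minimizer of $U_1$ is $\hat z$. Applying (13) with $z=\hat z$ and $w=0$ shows that $\min U_1$ is constant during flows. Shifts do not decrease $U_1$. On arrival of a sample, nonnegativity gives
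$$
U_1(x)\ge|x-\hat z(t_k)|_{X_1}^2\ge\delta|x-\hat z(t_k)|_{X_0}^2.
$$
If no shift occurs, the first bound and (12a) give $U_1(x)\ge\mu|x-\hat z(t_k)|_{Q_J}^2$. If shifts occur, the lower bound involving $X_0$ survives them, and (12b) gives the same inequality. In both cases, (14) yields $U_1^+\ge0$. ∎

The next result bounds the level after each shift in terms of (7).

**Lemma 2.** *For every schedule, finitely many shifts occur on each bounded interval, and at all times*
$$
1/\mu\le\max\{g_0,\ \alpha\gamma_\kappa(\sigma),\ \beta\rho_\kappa(\sigma)\}. \tag{17}
$$
*If $g_0\ge\alpha\gamma_\kappa(\sigma)$, no shift occurs.*

*Proof.* Since shifts do not depend on the measurements, we may take all measurements to be zero. Consider the state just before a shift at time $t$. Let $t_k\ge t$ be the first sample whose update has not been executed. At least one of the following cases applies.

*Case 1: there is $x\ne0$ with $|x|_{X_1}^2-\mu|x|_Q^2\le\delta|x|_{X_0}^2$, where $Q=0$ if $t<t_k$ and $Q=Q_J$ if $t=t_k$.*

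Follow the filter now in position 1 back to its creation, either at initialization or by a shift. At creation, its matrix was at least $(1-a^m)X_0$, by (15). Since then, its weight has been the current value of $\mu$, and it has undergone only flows, updates, and changes of index. Denote its matrix by $X(\cdot)$.

Construct a trajectory backward from $z(t)=x$, using $w=\kappa Xz$ after the creation and $w=\kappa X_0z$ before it. Set $v_l=-Cz(t_l)$ for $l<k$, so that the measurements vanish. Split its energy as $E=E'+E''$, before and after the creation.

By (13) and (14), $|z|_{X_0}^2=E'$ at the creation. The same identities, applied to $X$, give
$$
|x|_{X_1}^2\ge(1-a^m)E'+E''-\mu J\ge(1-a^m)E-\mu J.
$$
Item 2 of Lemma 1 gives $0<|x|_{X_0}^2\le E$. Consequently,
$$
(1-a^m-\delta)E\le\mu\,(J+|x|_Q^2).
$$
Extend the trajectory to $t_k$ with $w=0$. Then $E=|\xi|_P^2+D_k/\kappa$ and $J+|x|_Q^2\le S_k\le\gamma_\kappa(\sigma)E$. By (8), the level after the shift satisfies
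$$
\frac1{a\mu}\le\frac{\gamma_\kappa(\sigma)}{a(1-a^m-\delta)}\le\alpha\gamma_\kappa(\sigma).
$$

*Case 2: $t=t_k$ and there is $x$ with $\mu|x|_{Q_J}^2>\delta|x|_{X_0}^2$.*

The trajectory with $z(t_k)=x$ and $w=\kappa X_0z$ satisfies $|\xi|_P^2+D_k/\kappa=|x|_{X_0}^2$. Hence $\rho_\kappa(\sigma)>\delta/\mu$, that is, $1/(a\mu)<\beta\rho_\kappa(\sigma)$.

This proves (17). For shifts up to time $t_k$, the argument involves only indices at most $k$ in (7), and the corresponding suprema are finite. Since each shift multiplies $1/\mu$ by $1/a$, there are finitely many such shifts.

Finally, the first shift always falls under Case 1. It therefore requires $g_0/a\le\alpha\gamma_\kappa(\sigma)$, which is impossible if $g_0\ge\alpha\gamma_\kappa(\sigma)$. ∎

### B. Necessary and sufficient conditions for exponential stability

Let $e_i=z-X_i^{-1}p_i$ and $e=(e_0,\dots,e_m)$, so that $e_1=\varepsilon$.

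**Definition 1.** The observer is *globally exponentially stable* (GES) over $\mathcal S$ if there are $K,\lambda>0$ such that, in the nominal case,
$$
|e(t)|\le K\exp(-\lambda(t-s))\,|e(s)|
$$
for all $\sigma\in\mathcal S$, all $t\ge s\ge0$, and arbitrary values of $z,p_0,\dots,p_m$ at time $s$. The gain variables $\mu,X_i$ are initialized at time zero as prescribed above.

The relevant detectability property is the following.

**Assumption 1.** For every $\sigma\in\mathcal S$, if $Ce^{At_k}\xi=0$ for all $k$, then $e^{At}\xi\to0$ as $t\to\infty$. △

**Lemma 3.** *Let $\mathcal S$ be regular and let Assumption 1 hold. There are $c>0$ and $\vartheta\in(0,1)$ such that, for all $\sigma\in\mathcal S$, all $\xi,w$, and $k\ge l\ge1$,*
$$
S_k+\max_{t\le t_k}|z(t)|^2\le c(|\xi|^2+D_k),\qquad S_k-S_l\le c(\vartheta^l|\xi|^2+D_k). \tag{18}
$$
*In particular, $\sup_{\mathcal S}\gamma_\kappa<\infty$. Moreover, if $\kappa_n\to0$ and $\sigma_n\to\sigma$ in $\mathcal S$, then*
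$$
\limsup_n\gamma_{\kappa_n}(\sigma_n)\le\gamma_0(\sigma). \tag{19}
$$

*Proof.* Take $\sigma\in\mathcal S$ with $t_1=0$, and $|x|=1$. Either some sample $Ce^{At_j}x$ is nonzero or $e^{At}x\to0$. In both cases, there are $k\ge2$ and $c$ such that
$$
|e^{At_k}x|^2<\frac18+c\sum_{j=1}^{k-1}|Ce^{At_j}x|^2.
$$
This inequality persists near $(\sigma,x)$. By compactness, $c$ and an upper bound $\bar k$ on $k$ can be chosen uniformly.

Apply this fact repeatedly to restarted schedules, and account for $w$ by variation of constants. For every trajectory, we obtain indices $1=l_0<l_1<\cdots$ with $l_{n+1}-l_n\le\bar k$ and
$$
|z(t_{l_{n+1}})|^2\le\tfrac12|z(t_{l_n})|^2+c(D_{l_{n+1}}-D_{l_n}).
$$
Also $|z(t)|^2\le c(|\xi|^2+D_1)$ on $[0,t_1]$. Summation gives, for each $n_0\ge0$,
$$
\sum_{n\ge n_0,\ l_n\le k}|z(t_{l_n})|^2\le c(2^{-n_0}|\xi|^2+D_k).
$$
Each block $[t_{l_n},t_{l_{n+1}}]$ has bounded length and a bounded number of samples. On it,
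$$
|z(t)|^2\le c\Big(|z(t_{l_n})|^2+\int_{t_{l_n}}^t|w|^2ds\Big).
$$
These estimates yield (18), with $\vartheta=2^{-1/\bar k}$.

To prove (19), let $(k_n,\xi_n,w_n)$ be feasible in (7) for $(\kappa_n,\sigma_n)$, with $w_n=0$ after sample $k_n$. Then $D_{k_n}\le\kappa_n$. From any subsequence, extract one along which $\xi_n\to\xi$ and $k_n\to k\le\infty$. We have $|\xi|_P\le1$, and the trajectories converge locally uniformly to $e^{At}\xi$. Thus $Ce^{At_j}\xi=0$ for $j<k$.

For fixed $l$, the costs $S_{\min\{l,k_n\}}$ therefore converge to a value at most $\gamma_0(\sigma)$. By (18), the remaining cost is at most $c(\vartheta^l+\kappa_n)$. Letting $n\to\infty$ and then $l\to\infty$ proves (19). ∎

Under the hypotheses of Lemma 3, compactness and $\gamma_0\le\gamma_\kappa$ give the following consequences as $\kappa\downarrow0$. The functions $\gamma_\kappa$ converge pointwise to $\gamma_0$, and $\sup_{\mathcal S}\gamma_\kappa\to\sup_{\mathcal S}\gamma_0$. The convergence is uniform if $\gamma_0$ is continuous on $\mathcal S$.

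**Theorem 1.** *Let $Q_F\succ0$ and let $\mathcal S$ be regular. The following items are equivalent:*

1. *Assumption 1 holds;*
2. *some estimator achieves $\varepsilon(t)\to0$ in the nominal case, for all $\xi$ and $\sigma\in\mathcal S$;*
3. *observer (9)–(12) is GES over $\mathcal S$ for every choice of parameters allowed in Section II-A.*

*Proof.* Item 3 implies item 2. Under item 2, the estimate generated by zero measurements tends to zero, as is seen by taking $\xi=0$. Every nominal trajectory producing zero measurements must then tend to zero. This is item 1.

Assume item 1. All constants below are uniform over $\mathcal S$.

*Bounds on the gains.* By Lemmas 2 and 3, $\mu$ is bounded away from zero and the total number of shifts is bounded. By (16),
$$
\Sigma(t_k)\succeq\kappa\int_0^{T_1}e^{As}e^{A^{\mathsf T}s}ds,\qquad k\ge2.
$$
Updates add a fixed matrix to $X_0$, and flow intervals have bounded length. Using (16) again, $X_0$ is therefore bounded above.

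Given $t$ and $x$, take the trajectory with $z(t)=x$ and $w=\kappa X_0z$. Extend it with $w=0$ to the first $t_k\ge t$. By (18),
$$
|x|_{X_0(t)}^2=|\xi|_P^2+D_k/\kappa\ge c|x|^2.
$$
Since $\delta X_0\preceq X_i\preceq X_0$, all $X_i$ and $X_i^{-1}$ are bounded.

It suffices to study $q_i=X_ie_i$. In the nominal case, flows and updates give
$$
\dot q_i=-(A+\kappa X_i)^{\mathsf T}q_i-\mu_iQ_F\varepsilon,\qquad q_i^+=q_i-\mu_iQ_J\varepsilon(t_k). \tag{20}
$$
We first consider an interval without shifts.

*The leading filter.* Since $\dot\varepsilon=A\varepsilon$,
$$
\frac d{dt}|\varepsilon|_{X_1}^2=-\kappa|X_1\varepsilon|^2-\mu|\varepsilon|_{Q_F}^2\le-c|\varepsilon|_{X_1}^2.
$$
At an update, let $X'=X_1-\mu Q_J\succ0$. Then $q_1^+=X'\varepsilon$ and $X_1^+\succeq X'$. Hence $|\varepsilon^+|_{X_1^+}^2\le|\varepsilon|_{X'}^2\le|\varepsilon|_{X_1}^2$, and $\varepsilon$ decays exponentially.

*The other filters.* For $i\ne1$, fix $b\in(a,1)$ and let $Y=X_i-bX_1$. Then $(1-b)X_1\preceq Y\preceq X_0$ and $\mu_i\le a\mu$. Along $\dot\zeta=(A+\kappa X_i)\zeta$, identity (13) for zero measurements gives
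$$
\frac d{dt}|\zeta|_Y^2\ge(b\mu-\mu_i)|\zeta|_{Q_F}^2\ge c|\zeta|_Y^2.
$$
At updates,
$$
Y^+-Y=(b\mu-\mu_i)Q_J+(1-b)C^{\mathsf T}C/\kappa\succeq0.
$$
Let $\Phi_i(t,s)$ be the transition matrix of $A+\kappa X_i$. These inequalities show that $\Phi_i(t,s)^{-1}$ decays exponentially in $t-s$. Its transpose is the transition matrix of the unforced part of (20). The forcing decays exponentially, and samples are at least $T_1$ apart. Variation of constants gives an exponential bound on $(q_0,\dots,q_m)$.

Finally, each instant containing shifts acts on $(q_0,\dots,q_m)$ through a uniformly bounded linear map. Their number is uniformly bounded, so they affect only the constant $K$. ∎

## III. Observer Design

### A. Guaranteed Cost Observer Design

We begin with the standard indistinguishability bound, which is the elementary half of the distance formula in [9].

**Proposition 1.** *Fix a schedule $\sigma$. If an estimator ensures $\mathcal J\le g\mathcal E$ for all $\xi,w,v$, then $g\ge\gamma_\kappa(\sigma)$. If it ensures $\mathcal J\le g|\xi|_P^2$ for all $\xi$ in the nominal case, then $g\ge\gamma_0(\sigma)$.*

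*Proof.* Zero initial state and zero disturbances must give zero cost. The response to zero measurements thus satisfies $Q_F\hat z=0$ almost everywhere, and $Q_J\hat z(t_l)=0$ for all $l$.

Given $k,\xi,w$, set $v_l=-Cz(t_l)$ for $l<k$, and switch off both disturbances from $t_k$ onward. Up to and including $t_k$, the estimate equals the response to zero measurements. Hence $\mathcal J\ge S_k$, while $\mathcal E=|\xi|_P^2+D_k/\kappa$. If $D_k=0$, this experiment is nominal. ∎

The main result compares the proposed observer with this bound. It makes no assumption on $(A,C)$ or on the sampling intervals.

**Theorem 2.** *Let $P\succ0$, $Q_F,Q_J\succeq0$, $\kappa,g_0>0$, and $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. Select $a,m,\delta$ as in (8). For every schedule $\sigma$ and all $\xi,w,v$, observer (9)–(12) satisfies the following items:*

1. $\mathcal J\le\max\{g_0,\ \alpha\gamma_\kappa(\sigma),\ \beta\rho_\kappa(\sigma)\}\,\mathcal E$;
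2. *if $g_0\ge\alpha\gamma_\kappa(\sigma)$, then $\mathcal J\le g_0\mathcal E$;*
3. *$|\varepsilon(t)|_{X_0(t)}^2\le\beta\mathcal E$ for all $t\ge0$.*

*Proof.* By Lemma 1, and since $\hat z$ minimizes $U_1$,
$$
0\le\delta|\varepsilon|_{X_0}^2\le|\varepsilon|_{X_1}^2\le U_1(z)\le E-\mu J.
$$
Thus $J\le\mathcal E/\mu$ at all times. Items 1 and 2 follow from Lemma 2 by letting time tend to infinity. Item 3 follows from $1/\delta=a\beta\le\beta$. ∎

Proposition 1 and item 2, with $\alpha\downarrow1$, show that $\gamma_\kappa(\sigma)$ is the infimal level when $\sigma$ is known. Item 3 limits transient peaks: it is the ellipsoidal bound of the Kalman filter, enlarged by the factor $\beta$.

**Corollary 1.** *Let $\eta\in(0,1]$, $a=1-\eta/8$, and $m=\lceil(8/\eta)\ln(8/\eta)\rceil$. For any $\kappa,g_0>0$, one can choose $\delta$ so that, on every schedule,*
$$
\mathcal J\le\max\{g_0,\ \chi\,\gamma_\kappa(\sigma)\}\,\mathcal E,\qquad
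\chi=\begin{cases}1+\eta&\text{if }Q_J=0,\\ 2+\eta&\text{otherwise.}\end{cases}
$$

*Proof.* We have $a^m\le\eta/8$, so $a(1-a^m)\ge1-\eta/4$. If $Q_J=0$, then $\rho_\kappa=0$; take $\alpha=1+\eta$ and $\beta=2(1+\eta)/\eta$. Otherwise, take $\alpha=\beta=2+\eta$ and use $\rho_\kappa\le\gamma_\kappa$. In both cases $1/\alpha+1/\beta\le1-\eta/4$, so Theorem 2 applies. ∎

The distinction between the two cases cannot be removed. When $Q_J\ne0$, the same estimate must serve the integral cost and a sample cost that may be charged without notice.

**Proposition 2.** *For every $\chi<9/8$, there are a planar plant, weights $P\succ0$ and $Q_F,Q_J\succeq0$, and a regular family $\mathcal S$ with the following property. For all sufficiently small $\kappa\ge0$, no nonanticipative estimator ensures the nominal bound $\mathcal J\le\chi\gamma_\kappa(\sigma)|\xi|_P^2$ for all $\xi$ and $\sigma\in\mathcal S$.*

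*Proof.* We may assume $1\le\chi<9/8$. Let $r=1/\sqrt3$, $b=\sqrt{2/3}$, $M>1$, and
$$
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad C=\begin{bmatrix}rM&-b\end{bmatrix},
$$
$$
P=\operatorname{diag}(M^2,1),\qquad Q_F=\operatorname{diag}(4,0),\qquad Q_J=\operatorname{diag}(M^2,0).
$$
Let $\mathcal S$ consist of the schedules $\sigma_s=(0,s,2s,\dots)$ with $s\in[1/M,M]$. This family is regular, and Assumption 1 holds because $A$ is Hurwitz.

The vector $N=(b/M,r)$ spans $\ker C$ and has $|N|_P=1$. The first entry of $e^{At}N$ is $h(t)=e^{-t}(b/M+rt)$. Since $Ce^{As}N=r^2Mse^{-s}\ne0$,
$$
\gamma_0(\sigma_s)=\max\Big\{1,\ b^2+4\int_0^sh^2dt+M^2h(s)^2\Big\}.
$$
This is continuous in $s$. By Lemma 3, there is $\kappa_M>0$ with $\gamma_{\kappa_M}\le\gamma_0+1/M$ on $\mathcal S$. As $M\to\infty$, we have $4\int_0^\infty h^2dt\to r^2$. Hence $\gamma_{\kappa_M}(\sigma_M)\to1$, and $\gamma_{\kappa_M}(\sigma_s)\le2+M^2h(s)^2$ for large $M$.

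Suppose that, for every $M$, some nonanticipative estimator ensures the stated bound with $\kappa=\kappa_M$. The initial states
$$
\xi_u=(r^2/M,-rb)+uN,\qquad u\in\mathbb R,
$$
give the same first measurement and satisfy $|\xi_u|_P^2=r^2+u^2$. For $0<t\le s$, the first entry of the error is therefore $h(t)(u-\psi_M(t))$, where $\psi_M$ depends on neither $u$ nor $s$.

The cost of the second sample alone gives
$$
M^2h(s)^2(u-\psi_M(s))^2\le\chi\,(2+M^2h(s)^2)(r^2+u^2)\qquad\text{for all }u.
$$
Since $\sup_u(u-\psi)^2/(r^2+u^2)=1+\psi^2/r^2$, it follows that
$$
\limsup_{M\to\infty}|\psi_M(s)|\le r\sqrt{\chi-1}<b\qquad\text{for each }s>0.
$$

Now take $\sigma_M$ and $u=b$, so that $\xi_u=(1/M,0)$. The first sample costs 1, and thus
$$
1+4\int_0^Mh^2(b-\psi_M)^2dt\le\chi\gamma_{\kappa_M}(\sigma_M).
$$
Fatou's lemma yields $\chi-1\ge r^2(b-r\sqrt{\chi-1})^2$. Therefore $\sqrt{\chi-1}\ge rb/(1+r^2)=1/\sqrt8$, a contradiction.

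Hence the bound is impossible for some $M$ with $\kappa=\kappa_M$. By monotonicity of $\gamma_\kappa$, it is also impossible for all smaller $\kappa$. ∎

### B. Optimal Design over a Family of Schedules

We now return to the nominal problem of [1], in which one cost matrix must serve a whole family. Let the columns of $N_k(\sigma)$ span $\bigcap_{l<k}\ker(Ce^{At_l})$, with $N_1=I$, and define
$$
W(T)=\int_0^Te^{A^{\mathsf T}s}Q_Fe^{As}ds.
$$

**Theorem 3.** *Let $Q_F\succ0$, $Q_J\succeq0$, $P\succ0$, and let $\mathcal S$ be regular. The following items are equivalent.*

1. *For all $\sigma\in\mathcal S$ and $k\ge1$,*
$$
N_k(\sigma)^{\mathsf T}\Big(W(t_k)+\sum_{l=1}^ke^{A^{\mathsf T}t_l}Q_Je^{At_l}-P\Big)N_k(\sigma)\preceq0. \tag{21}
$$
2. *For each $\eta>0$, some estimator ensures the nominal bound $\mathcal J\le(1+\eta)|\xi|_P^2$ for all $\xi$ and $\sigma\in\mathcal S$.*
3. *For each $\eta>0$, observer (9)–(12) can be tuned to ensure this bound and to be GES over $\mathcal S$.*

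*Proof.* Condition (21) states that $\sup_{\mathcal S}\gamma_0\le1$. Thus item 2 implies item 1 by Proposition 1. Item 3 clearly implies item 2.

Assume item 1. If $Ce^{At_k}\xi=0$ for all $k$, then $e^{At}\xi$ is square integrable and hence tends to zero. So Assumption 1 holds. By Lemma 3, there is $\kappa>0$ with $\sup_{\mathcal S}\gamma_\kappa\le\sqrt{1+\eta}$. Take $\alpha=\sqrt{1+\eta}$, $g_0=1+\eta$, and $\beta>\alpha/(\alpha-1)$. Item 2 of Theorem 2 gives the cost bound, and Theorem 1 gives GES. ∎

The inequalities (21) are linear in $P$, although there are infinitely many of them. The infimum of $\operatorname{trace}(P)$ subject to (21) is therefore a convex problem, whose value is the infimal guaranteed trace over all estimators. With the tuning used in the proof, no shift occurs, and the estimate is that of a single fixed-level filter.

**Remark 1.** Large jumps of the estimate are a concern in [1]. The bound in Theorem 3 can also be met with a continuous estimate. With the tuning above, let
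$$
\dot{\bar z}=A\bar z+(A+\ell I)(\hat z-\bar z),\qquad \bar z(0)=0,\qquad \ell>0.
$$
Then $\theta=\hat z-\bar z$ flows according to $\dot\theta=-\ell\theta$ and has the same jumps as $\hat z$. By GES, the norms of these jumps sum to at most $c|\xi|$. Hence
$$
\|\theta\|_{L^2}\le\frac{c|\xi|}{\sqrt{2\ell}},\qquad \sum_k|\theta(t_k)|\le\frac{c|\xi|}{e^{\ell T_1}-1}.
$$
The error $z-\bar z=\varepsilon+\theta$ converges exponentially. Designing $\hat z$ for $\eta/2$ and taking $\ell$ large gives the cost bound $(1+\eta)|\xi|_P^2$ for $\bar z$.

When constant gains are required, a simpler condition is available. It adds the cost to stability LMIs on $\ker C$ of the kind used in [3].

**Proposition 3.** *Consider the nominal case under (2), with $t_1=0$ and $P,Q_J\succ0$. Let $C$ have full row rank, and let the columns of $N$ span $\ker C$. There are gains in (4) such that, for all initial errors and all $T=t_2\in[T_1,T_2]$,*
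$$
|\varepsilon(0)|_{Q_J}^2+\int_0^T|\varepsilon|_{Q_F}^2dt+|\varepsilon(T)|_P^2\le|\varepsilon(0)|_P^2 \tag{22}
$$
*if and only if $X:=P-Q_J\succeq0$ and*
$$
N^{\mathsf T}\big(W(T)+e^{A^{\mathsf T}T}Pe^{AT}-X\big)N\preceq0\qquad\forall T\in[T_1,T_2]. \tag{23}
$$
*In that case, $L=0$, $H=0$, and any $F$ with $CF=I$ and $N^{\mathsf T}XF=0$ give an exponentially stable error and $\mathcal J\le|\xi|_P^2$. Every matrix $P_1$ feasible in [1, Theorem 3] satisfies these conditions.*

*Proof.* Inequality (22) implies $X\succeq0$. An error in $\ker C$ produces no correction in (4) before the next sample, so (22) also implies (23).

Conversely, a gain with the stated properties is
$$
F=C^\dagger-N(N^{\mathsf T}XN)^\dagger N^{\mathsf T}XC^\dagger.
$$
For any such gain, $\varepsilon^+=(I-FC)\varepsilon$ lies in $\ker C$ and is $X$-orthogonal to $FC\varepsilon$. Hence $|\varepsilon^+|_X\le|\varepsilon|_X$, and (23) gives (22). Summing (22) over the sampling intervals gives the cost bound. Since $Q_J\succ0$, the sequence $|\varepsilon(t_k)|_P^2$ contracts uniformly, which gives exponential stability.

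Finally, the Lyapunov function of [1, Theorem 3] is at most $|\varepsilon(t_k)|_{P_1-Q_J}^2$ just after a sample. It dissipates at least $|\varepsilon|_{Q_F}^2$ during flows, and is at least $|\varepsilon|_{P_1}^2$ just before the next sample. This is (22) with $P=P_1$. ∎

## IV. Numerical Examples

**The benchmark of [1].** Consider
$$
A=\begin{bmatrix}0.2&-1.01\\1&0\end{bmatrix},\qquad C=\begin{bmatrix}0.5&-1\end{bmatrix},
$$
with $T_1=0.5$, $T_2=1.1$, $Q_F=I$, $Q_J=0.01I$, and $t_1=0$. For $N=(2,1)$,
$$
e^{At}N=e^{0.1t}\begin{bmatrix}2\cos t-0.81\sin t\\ \cos t+1.9\sin t\end{bmatrix},\qquad Ce^{At}N=-2.305\,e^{0.1t}\sin t.
$$
Two consecutive samples determine the state, so only $k=1,2$ matter in (21). The function
$$
f(T)=\int_0^T|e^{At}N|^2dt+0.01|e^{AT}N|^2
$$
increases from $f(0.5)\approx2.723$ to $f(1.1)\approx6.164$. Thus (21) reduces to $P\succeq Q_J$ and $N^{\mathsf T}(P-Q_J)N\ge f(1.1)$. The infimal trace is $0.02+f(1.1)/5\approx1.253$.

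For a constant gain, take $P=\operatorname{diag}(1.61,0.01)$ and $F=(0,-1)$. Condition (23) becomes
$$
f(T)+6.4\,e^{0.2T}(\cos T-0.405\sin T)^2\le6.4.
$$
The left side is below 6.24 at both endpoints, and its second derivative exceeds $-1$ on $[0.5,1.1]$. It is therefore below $6.24+0.6^2/8<6.4$ throughout. Table I collects the results.

| Design | Trace of the guaranteed cost matrix |
|---|---|
| Smallest value reported in [1, Table I] | 353.8 |
| Constant gain, Proposition 3 | 1.62 |
| Infimum over all estimators, Theorem 3 | 1.253 |

*Table I. Nominal guaranteed costs for the benchmark.*

To illustrate adaptation, take $P=I$. Then $\gamma_0(\sigma)=0.01+f(t_2)/5$ ranges from about 0.555 to 1.243. For small $\kappa$, the level $\gamma_\kappa$ is uniformly close to $\gamma_0$. Moreover $\rho_\kappa<0.012$, because $|e^{AT}N|^2<5.8$ and the samples with $k\ge3$ contribute $O(\kappa)$. The values $\alpha=1.25$, $\beta=50$, $a=0.95$, and $m=40$ satisfy (8). With $g_0=0.5$, Theorem 2 gives $\mathcal J\le1.25\,\gamma_\kappa(\sigma)\mathcal E$ on every admissible schedule.

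**Comparison with the Kalman filter.** This example uses the classical logarithmic growth of triangular truncation [14]. Let $n=n_z\ge3$ be odd. The cyclic shift $(x_1,\dots,x_n)\mapsto(x_2,\dots,x_n,x_1)$ is a rotation, so it equals $e^A$ for a real skew-symmetric $A$. Take
$$
C=[1\ 0\ \cdots\ 0],\quad t_k=k-1,\quad P=I,\quad Q_F=0,\quad Q_J=dd^{\mathsf T},
$$
where $d=(1,1/2,\dots,1/n)$. If $D_k=0$, then $\xi_j=0$ for $j<k$. For $k\le n$, Hilbert's inequality gives
$$
S_k=\sum_{l=1}^k\Big(\sum_{j=k}^n\frac{\xi_j}{j-l+1}\Big)^2\le\pi^2|\xi|^2,
$$
while $\xi=0$ if $k>n$. By Lemma 3, $\gamma_\kappa\le10$ for small $\kappa$. With $\eta=1$ and $g_0=1$, Corollary 1 gives the nominal bound $\mathcal J\le30|\xi|^2$.

For the Kalman filter $(X_0,p_0)$, the matrix $X_0$ is diagonal at the samples. Each update multiplies the first error entry by a number in $(0,1)$ and leaves the others unchanged. Let $\xi=(1,\dots,1)/\sqrt n$. At sample $k\le n$, the error is nonnegative and its first $n-k+1$ entries equal $1/\sqrt n$. Therefore, for every $\kappa>0$, the nominal cost of this filter is at least
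$$
\frac1n\sum_{k=1}^n\Big(\sum_{j=1}^k\frac1j\Big)^2\ge(\ln n-1)^2.
$$
The Kalman filter with the same weights thus admits no dimension-independent factor in place of that in Corollary 1.

## V. Conclusion

A hybrid observer has been constructed that needs no bounds on the sampling intervals. Above an arbitrarily small floor, its guaranteed cost is within a factor $2+\eta$ of the optimum for every schedule, and within $1+\eta$ for a purely integral cost. For regular families and $Q_F\succ0$, necessary and sufficient conditions have been given for exponential stability and for the nominal cost bounds that can be approached.

Two questions remain open. When $Q_J\ne0$, the best general factor is only shown to lie between $9/8$ and 2. In addition, the observer integrates $O(\eta^{-1}\ln(8/\eta))$ Riccati equations, and we do not know whether substantially fewer would suffice.
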